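\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Xr}{\overrightarrow{\mathbb{X}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Data-Driven Stochastic Barrier Certificates:\\ A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Lavaei gives matrix inequalities, built from noisy trajectories of an unknown polynomial system, whose solutions yield a stochastic control barrier certificate and a controller with an explicit confidence. This work gives a short, self-contained proof with the same constants. Each barrier condition follows by evaluating the corresponding matrix inequality at one explicit vector, with no Schur complement and no appeal to the S-lemma. As in the original work, the closed-form confidence is for Gaussian noise, a general distribution enters through a fourth-moment bound, and input constraints are not enforced. An example shows that the Gaussian formula fails for some other distributions. We also observe that the original condition on a nonempty unsafe set is infeasible in dimension two or more, and we show that a standard linear condition can take its place.
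\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety-critical} systems often have to be controlled without a reliable model, using measurements corrupted by random noise. A controller designed from such data is useful only if it comes with a guarantee, and a guarantee is easier to trust and to adapt when its proof is short. This work revisits the guarantee established by Lavaei in~\cite[Theorem~2]{lavaei}.

{\bf Data-Driven Literature.} Direct methods replace the unknown model by matrix inequalities in the recorded data~\cite{depersis}. For bounded disturbances, van Waarde, Camlibel and Mesbahi~\cite{vanwaarde} write both the Lyapunov inequality and consistency with the data as quadratic matrix inequalities in the system matrices. They connect the two by a matrix S-lemma and linearize the result by a Schur complement. Bisoffi, De Persis and Tesi~\cite{bisoffi} use one multiplier per time step, and polynomial systems are treated in~\cite{guo}. Lavaei~\cite{lavaei} carries this scheme over to random, possibly unbounded noise by averaging over repeated experiments.

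{\bf Core Contributions.} The proof in~\cite{lavaei} starts from the desired scalar inequality and transforms it, through several intermediate matrix inequalities, into the hypothesis. We show that none of these is needed. Let $x^\top Px$ be the barrier, $\Phi$ the true coefficient matrix, and $y$ the noise-free successor of $x$. Evaluating the hypothesis at
\[
[\,Py;\ \Phi^\top Py;\ \kappa Px\,]
\]
gives $(1+\rho)\,y^\top Py\le\kappa\,x^\top Px$ whenever the recorded noise obeys its second-moment bound. Here $\kappa$ and $\rho$ are design constants. The two level-set conditions follow by evaluation at $Px$. For the confidence, we keep the Markov-inequality argument of~\cite{lavaei}, which requires Gaussian noise or a fourth-moment bound, and reduce its matrix moment calculation to scalar variances.

The theorem and its design conditions are due to~\cite{lavaei}. Our contribution is the proof, together with the observations on the hypotheses in Section~\ref{sec:disc}.

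{\bf Literature on (Control) Barrier Certificates.} Stochastic barrier certificates~\cite{prajna} bound the probability of reaching an unsafe set through supermartingale inequalities~\cite{kushner}. Their data-driven construction is surveyed in~\cite{survey}. The closest companion of the theorem studied here is~\cite[Theorem~2]{ashoori}, which concerns bounded disturbances and is also proved by Schur complements and the S-procedure. For the stochastic theorem, we know of no earlier proof other than the original one.

{\bf Organization.} Section~\ref{sec:prob} fixes the setting and Section~\ref{sec:main} states the theorem. Section~\ref{sec:disc} compares the two proofs and examines the hypotheses, and Section~\ref{sec:conc} concludes. All proofs are given in full in the Appendix.

\section{Problem Description}\label{sec:prob}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\Tr$ for the trace, and $\lambda_{\max}$ for the largest eigenvalue. The identity matrix is $I_n$, the semidefinite order is $\preceq$, and $*$ marks a block determined by symmetry. Semicolons, as in $[a;b]$, stack blocks vertically.

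\subsection{Stochastic Nonlinear Polynomial Systems}
Consider the system
\begin{equation}\label{eq:sys}
\Upsilon\!:\ x^+=A\mathcal F(x)+B\mathcal G(x)u+\varsigma,
\end{equation}
with state $x\in X\subseteq\R^n$, input $u\in U\subseteq\R^m$, and independent and identically distributed noise $\varsigma$. The matrix $\Phi=[A\ \ B]\in\R^{n\times(l+q)}$ is unknown.

\begin{assumption}\label{as:dict}
The state is measured. The polynomial dictionaries $\mathcal F(x)=\mathcal J(x)x\in\R^l$ and $\mathcal G(x)\in\R^{q\times m}$ are known.
\end{assumption}

\begin{assumption}\label{as:mom}
Known matrices $\Gamma_\mu,\Gamma_\Sigma$ bound the noise mean $\mu$ and covariance $\Sigma$ by $\mu\mu^\top\preceq\Gamma_\mu$ and $\Sigma\preceq\Gamma_\Sigma$.
\end{assumption}

The confidence in~\cite[Theorem~2]{lavaei} is taken from~\cite[Lemma~1]{lavaei}, which assumes Gaussian noise. It is adapted to other distributions in~\cite[Remark~9]{lavaei}. We cover both cases with one constant $\nu$.

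\begin{assumption}\label{as:nu}
One of the following holds:
\begin{itemize}
\item[(i)] $\varsigma$ is Gaussian and
\begin{align}
\nu={}&\Tr(\Gamma_\Sigma^2)+(\Tr\Gamma_\Sigma)^2+2\lambda_{\max}(\Gamma_\Sigma)\Tr\Gamma_\mu\notag\\
&+2\Tr\Gamma_\Sigma\,\Tr\Gamma_\mu;\label{eq:nu}
\end{align}
\item[(ii)] $\varsigma$ has any distribution with finite fourth moment, and $\nu\ge\E|\varsigma|^4-\|\E[\varsigma\varsigma^\top]\|_F^2$.
\end{itemize}
\end{assumption}

\subsection{Stochastic Control Barrier Certificates}

\begin{definition}[\textbf{S-CBC}]
Let $X_\eta,X_\delta\subseteq X$ be the initial and unsafe sets. A nonnegative function $\B$ is a stochastic control barrier certificate (S-CBC), with safety controller $u:X\to U$ and constants $0<\eta<\delta$, $\kappa\in(0,1)$, $\psi\ge0$, if
\begin{subequations}\label{eq:cbc}
\begin{align}
\B(x)&\le\eta, &&\forall x\in X_\eta,\label{eq:cbc1}\\
\B(x)&\ge\delta, &&\forall x\in X_\delta,\label{eq:cbc2}\\
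\E\big[\B(x^+)\mid x,u(x)\big]&\le\kappa\B(x)+\psi, &&\forall x\in X.\label{eq:cbc3}
\end{align}
\end{subequations}
The expectation is over a fresh noise sample, with $\B$ and $u$ held fixed.
\end{definition}

\begin{problem}
Using only trajectories of $\Upsilon$ and the information in Assumptions~\ref{as:dict}--\ref{as:nu}, certify~\eqref{eq:cbc} with an explicit confidence over the data.
\end{problem}

\section{Data-Driven Design of S-CBC and Safety Controller}\label{sec:main}

The system is run $N$ times for $T$ steps, with a common initial state, a common input sequence, and independent noise. For run $i\in\{1,\dots,N\}$ and step $j\in\{1,\dots,T\}$, put
\begin{gather*}
\Xr^i_j=x^i(j),\qquad \mathbb Z^i_j=\varsigma^i(j-1),\\
\mathbb H^i_j=\big[\mathcal F(x^i(j-1));\ \mathcal G(x^i(j-1))u(j-1)\big],
\end{gather*}
so that
\begin{equation}\label{eq:data}
\Xr^i_j-\Phi\mathbb H^i_j=\mathbb Z^i_j.
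\end{equation}
Fix $\epsilon>0$ and let $\Gamma=\Gamma_\Sigma+\Gamma_\mu+\epsilon I_n$. The data-conformity matrices of~\cite{lavaei} are
\begin{equation}\label{eq:R}
\mathcal R_j=\frac1N\sum_{i=1}^N
\begin{bmatrix}\Xr^i_j\\-\mathbb H^i_j\end{bmatrix}
\begin{bmatrix}\Xr^i_j\\-\mathbb H^i_j\end{bmatrix}^{\!\top}
-\begin{bmatrix}\Gamma&0\\0&0\end{bmatrix}.
\end{equation}
The confidence depends only on the unobserved averages $S_j=\frac1N\sum_{i=1}^N\mathbb Z^i_j\mathbb Z^{i\top}_j$.

\begin{lemma}[\textbf{Data-Conformity Constraint}]\label{lem}
Under Assumptions~\ref{as:mom} and~\ref{as:nu}, the event
\[
\mathcal E=\{S_j\preceq\Gamma\ \text{ for all } j=1,\dots,T\}
\]
has probability at least $1-\beta_2$, where $\beta_2=T\nu/(N\epsilon^2)$.
\end{lemma}

We can now state the main theorem of~\cite{lavaei}. Since a solution of its conditions is chosen after the data are seen, we make explicit that one event serves all solutions.

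\begin{theorem}[\textbf{Data-Driven Design of S-CBC}]\label{thm}
Let Assumptions~\ref{as:dict}--\ref{as:nu} hold. With probability at least $1-\beta_2$ over the data, where $\beta_2=T\nu/(N\epsilon^2)$, the following is true.

Take any $\bar\eta>\bar\delta>0$, $\kappa\in(0,1)$, $\rho>0$, matrices $\bar P\succ0$, $z_\eta,z_\delta\in\R^{n\times n}$, $\bar{\mathcal K}(x)\in\R^{m\times n}$, and multipliers $\alpha_j(x)\ge0$ such that
\begin{subequations}\label{eq:lmi}
\begin{align}
\bar P&\succeq\bar\eta z_\eta z_\eta^\top, & X_\eta&\subseteq\{x: xx^\top\preceq z_\eta z_\eta^\top\},\label{eq:lmi1}\\
\bar P&\preceq\bar\delta z_\delta z_\delta^\top, & X_\delta&\subseteq\{x: xx^\top\succeq z_\delta z_\delta^\top\},\label{eq:lmi2}
\end{align}
and, for all $x\in X$, with $L(x)=[\mathcal J(x)\bar P;\ \mathcal G(x)\bar{\mathcal K}(x)]$,
\begin{equation}\label{eq:lmi3}
\begin{bmatrix}-\kappa\bar P&0&0\\ {*}&0&L(x)\\ {*}&{*}&-\frac{1}{1+\rho}\bar P\end{bmatrix}
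\preceq\sum_{j=1}^T\alpha_j(x)\begin{bmatrix}\mathcal R_j&0\\0&0\end{bmatrix}.
\end{equation}
\end{subequations}
Put $P=\bar P^{-1}$. Then $\B(x)=x^\top Px$ and $u(x)=\bar{\mathcal K}(x)Px$ satisfy~\eqref{eq:cbc} with $\eta=\bar\eta^{-1}<\delta=\bar\delta^{-1}$ and
\[
\psi=(1+\rho^{-1})\Tr(P\Gamma_\mu)+\Tr(P\Gamma_\Sigma).
\]
Thus $\B$ is an S-CBC with safety controller $u$, provided that $u$ takes its values in $U$.
\end{theorem}

The proofs of Lemma~\ref{lem} and Theorem~\ref{thm} are in the Appendix. The final proviso is automatic for $U=\R^m$. It is implicit in~\cite{lavaei}, whose conditions do not involve $U$.

\begin{remark}[\textbf{On the Choice of Vector}]
On the event $\mathcal E$, evaluating~\eqref{eq:lmi3} at $[v;\Phi^\top v;w]$ gives
\[
2v^\top\Phi L(x)w\le\kappa\,v^\top\bar Pv+(1+\rho)^{-1}w^\top\bar Pw .
\]
Optimizing over $w$ yields the transposed Lyapunov inequality used in~\cite{lavaei}, which must then be transposed back. Optimizing over $v$ yields the required inequality directly. For $w=\kappa Px$ the optimal vector is $v=Py$, where $y$ is the noise-free successor of $x$.
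\end{remark}

\section{Discussion}\label{sec:disc}

{\bf Comparison of the Proofs.} For the decrease condition, the proof in~\cite{lavaei} strengthens a scalar inequality to a matrix inequality, transposes it by a Schur complement, rewrites it as a quadratic matrix inequality in $\Phi$, applies the elementary direction of the S-lemma, and dilates by another Schur complement. The single evaluation~\eqref{eq:key} replaces this chain. Two further Schur complements, for the level sets, are replaced by the identity~\eqref{eq:level}.

Two ingredients are retained from~\cite{lavaei}: Young's inequality for the noise mean, and Markov's inequality for a squared Frobenius norm. The Gaussian variance formula behind~\eqref{eq:nu} is classical (cf.~\cite{neudecker}). In~\cite{lavaei} it is obtained from a quoted multivariate fourth-moment identity. In an eigenbasis of $\Sigma$, only the moments of a scalar normal variable are needed.

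{\bf Non-Gaussian Noise.} The proof of Lemma~\ref{lem} uses Gaussianity only to find an orthonormal basis in which the coordinates are independent and satisfy $\Var(\varsigma_a^2)\le2s_a^2+4s_a\mu_a^2$, where $s_a=\Var(\varsigma_a)$. A uniform variable has $\Var(\varsigma_a^2)=\frac45s_a^2+4s_a\mu_a^2$. Hence~\eqref{eq:nu} is also valid for uniform noise on a box, as in the spacecraft study of~\cite{lavaei}. Some restriction on the distribution is nevertheless necessary.

\begin{proposition}[\textbf{Need for Assumption~\ref{as:nu}}]\label{prop:noise}
There is a scalar system satisfying Assumptions~\ref{as:dict} and~\ref{as:mom}, and an experiment for which~\eqref{eq:nu} gives $\beta_2=0.02$, such that with probability above $3/16$ conditions~\eqref{eq:lmi} have a solution whose barrier and controller violate~\eqref{eq:cbc3}.
\end{proposition}

{\bf Limitations.} If $x\in X_\delta$, condition~\eqref{eq:lmi2} gives $0\prec\bar P\preceq\bar\delta xx^\top$. Since $xx^\top$ has rank at most one, this forces $n=1$. Thus, as stated in~\cite{lavaei}, the theorem applies to a nonempty unsafe set only for scalar systems. Our proof makes no use of this degeneracy. It derives each part of~\eqref{eq:cbc} from the corresponding part of~\eqref{eq:lmi} alone, so~\eqref{eq:lmi2} can be exchanged for the standard condition that an ellipsoid lie in a symmetric polyhedron~\cite{boyd}.

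\begin{proposition}[\textbf{Unsafe Sets in Any Dimension}]\label{prop:unsafe}
Theorem~\ref{thm} remains true if~\eqref{eq:lmi2} is replaced by
\begin{equation}\label{eq:slab}
c_r^\top\bar Pc_r\le\bar\delta\ \ \forall r,\qquad
X_\delta\subseteq\bigcup_r\{x:|c_r^\top x|\ge1\},
\end{equation}
for a finite family of vectors $c_r\in\R^n$.
\end{proposition}

For fixed $c_r$, condition~\eqref{eq:slab} is linear in $(\bar P,\bar\delta)$. For $n=1$, the choice $c_1=1/z_\delta$ recovers~\eqref{eq:lmi2}. For the sets $X_\eta=[-1,1]^3$ and $X_\delta=[-10,-6]^3\cup[6,10]^3$ used in~\cite{lavaei}, conditions~\eqref{eq:lmi1} and~\eqref{eq:slab} hold with $\bar P=I_3$, $z_\eta=\sqrt3I_3$, $c_1=[1;1;1]/18$, $\bar\eta=1/3$ and $\bar\delta=1/108$. Feasibility of~\eqref{eq:lmi3} depends on the data and is a separate question.

\section{Conclusion}\label{sec:conc}
The data-driven barrier theorem of~\cite{lavaei} follows from one application of Markov's inequality, one completed square, and the evaluation of its hypotheses at explicit vectors. The argument preserves the original constants, for Gaussian noise or under a fourth-moment bound. It also accommodates an unsafe-set condition that can be met in every dimension.

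\section{Appendix: Proof of Statements}

{\bf Proof of Lemma~\ref{lem}.}
Let $M=\E[\varsigma\varsigma^\top]=\Sigma+\mu\mu^\top$ and $D=\sum_j\|S_j-M\|_F^2$. If $D<\epsilon^2$, then $S_j\preceq M+\epsilon I_n\preceq\Gamma$ for all $j$. Entry $(a,b)$ of $S_j$ is the average of $N$ independent copies of $\varsigma_a\varsigma_b$, so Markov's inequality gives
\[
1-\mathbb P(\mathcal E)\le\frac{\E D}{\epsilon^2}=\frac{T}{N\epsilon^2}\sum_{a,b}\Var(\varsigma_a\varsigma_b).
\]
The last sum equals $\E|\varsigma|^4-\|M\|_F^2$, which settles case~(ii).

In case~(i), an orthogonal change of coordinates preserves this sum, Assumption~\ref{as:mom} and~\eqref{eq:nu}. We may therefore take $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$, so that the $\varsigma_a$ are independent normal variables. Then $\Var(\varsigma_a\varsigma_b)=s_as_b+s_a\mu_b^2+s_b\mu_a^2$ for $a\ne b$, and $\Var(\varsigma_a^2)=2s_a^2+4s_a\mu_a^2$. The sum is
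\[
\sum_as_a^2+\Big(\sum_as_a\Big)^2+2\sum_as_a\mu_a^2+2|\mu|^2\sum_as_a .
\]
This is at most~\eqref{eq:nu} term by term, because $0\le s_a\le(\Gamma_\Sigma)_{aa}\le\lambda_{\max}(\Gamma_\Sigma)$ and $|\mu|^2\le\Tr\Gamma_\mu$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm}.}
By Lemma~\ref{lem}, it suffices to prove~\eqref{eq:cbc} for any data in $\mathcal E$ and any solution of~\eqref{eq:lmi}.

\noindent{\bf Decrease condition.}
Fix $x\in X$. Since $L(x)Px=[\mathcal F(x);\mathcal G(x)u(x)]$, the closed loop is $x^+=y+\varsigma$ with $y=\Phi L(x)Px$. Put $v=Py$ and evaluate both quadratic forms in~\eqref{eq:lmi3} at $[v;\Phi^\top v;\kappa Px]$. By~\eqref{eq:data}, the inner product of $[v;\Phi^\top v]$ with $[\Xr^i_j;-\mathbb H^i_j]$ is $v^\top\mathbb Z^i_j$. In view of~\eqref{eq:R}, the result is
\begin{multline}\label{eq:key}
-\kappa\B(y)+2\kappa\B(y)-\frac{\kappa^2}{1+\rho}\B(x)\\
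\le\sum_{j=1}^T\alpha_j(x)\,v^\top(S_j-\Gamma)v\le0 .
\end{multline}
Hence $(1+\rho)\B(y)\le\kappa\B(x)$, and
\begin{align*}
\E\,\B(y+\varsigma)&=\B(y+\mu)+\Tr(P\Sigma)\\
&\le(1+\rho)\B(y)+(1+\rho^{-1})\B(\mu)+\Tr(P\Sigma)\\
&\le\kappa\B(x)+\psi .
\end{align*}
The gap in the first inequality is $\rho^{-1}\B(\rho y-\mu)\ge0$. The second uses $\B(\mu)=\Tr(P\mu\mu^\top)$ and Assumption~\ref{as:mom}. This proves~\eqref{eq:cbc3}.

\noindent{\bf Initial and unsafe set conditions.}
For every scalar $t$,
\begin{equation}\label{eq:level}
(Px)^\top(\bar P-t\,xx^\top)(Px)=\B(x)\big(1-t\B(x)\big).
\end{equation}
For $x\in X_\eta$, condition~\eqref{eq:lmi1} gives $\bar P-\bar\eta xx^\top\succeq0$, so $\B(x)\le1/\bar\eta$. For $x\in X_\delta$, condition~\eqref{eq:lmi2} gives $\bar P-\bar\delta xx^\top\preceq0$, so $x\ne0$ and $\B(x)\ge1/\bar\delta$. These are~\eqref{eq:cbc1} and~\eqref{eq:cbc2}. \hfill$\blacksquare$

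\medskip
The remaining proofs concern Section~\ref{sec:disc} and are not needed for Theorem~\ref{thm}.

\medskip
{\bf Proof of Proposition~\ref{prop:noise}.}
Take $x^+=x+u+\varsigma$ with $\mathcal J=\mathcal G=1$, $X=U=\R$, $X_\eta=[-1,1]$ and $X_\delta=[2,\infty)$. Let $\varsigma=\pm20$ with probability $1/800$ each, and $\varsigma=0$ otherwise. Assumption~\ref{as:mom} holds with $\Gamma_\mu=0$ and $\Gamma_\Sigma=1$. Choose $T=1$, $N=100$, $\epsilon=1$, $x(0)=1$ and $u(0)=0$. Then $\Gamma=2$, and~\eqref{eq:nu} gives $\beta_2=0.02$.

With probability $\frac14(1-\frac1{400})^{99}>\frac3{16}$, exactly one noise sample is nonzero. The recorded successors then have empirical mean $c\in\{0.8,1.2\}$ and empirical variance $3.96$. Choose
\begin{gather*}
\bar P=\bar\eta=z_\eta=\rho=1,\qquad z_\delta=2,\qquad \bar\delta=\tfrac14,\\
\kappa=\tfrac12,\qquad \bar{\mathcal K}=0,\qquad \alpha_1=4.
\end{gather*}
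Conditions~\eqref{eq:lmi1} and~\eqref{eq:lmi2} hold. At a vector $[v;h_1;h_2;w]$, condition~\eqref{eq:lmi3} reads
\[
-\tfrac12v^2+2h_1w-\tfrac12w^2\le4\big((h_1-cv)^2+1.96\,v^2\big).
\]
This is true, since $2h_1w-\frac12w^2\le2h_1^2\le4(h_1-cv)^2+4c^2v^2$ and $c^2\le1.44$. However, the controller is $u=0$, so for $x\ne0$,
\[
\E\,\B(x^+)=x^2+1>\tfrac12x^2+1=\kappa\B(x)+\psi .
\]
Thus~\eqref{eq:cbc3} fails. \hfill$\blacksquare$

\medskip
{\bf Proof of Proposition~\ref{prop:unsafe}.}
Condition~\eqref{eq:lmi2} was used only to obtain~\eqref{eq:cbc2}. Given $x\in X_\delta$, choose $r$ with $|c_r^\top x|\ge1$. By the Cauchy--Schwarz inequality,
\[
1\le(c_r^\top x)^2\le(c_r^\top\bar Pc_r)(x^\top Px)\le\bar\delta\,\B(x),
\]
which is~\eqref{eq:cbc2}. \hfill$\blacksquare$

\end{document}
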